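# A Third Feedback Amplifier and the Sharp Limit of Fast Stabilization for Magnetizable Piezoelectric Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetizable piezoelectric beam of length $L$ carries two coupled waves with speeds $c_1<c_2$. Özer, Aydın and Emran designed two tip amplifiers whose guaranteed energy decay rate stays bounded as the magnetic permeability $\mu$ tends to zero. We determine how far this rate can be raised by a fixed number of constant, nonnegative, collocated point amplifiers, each feeding back a velocity or a current. Let $\mu\to0$ with the other constants fixed and the piezoelectric coupling nonzero. Two amplifiers, wherever they are placed, give at most $O(\log(1/\mu))$. For every fixed number $n\ge3$, the best rate is asymptotic to
$$\frac1{2L}\sqrt{\pi c_1c_2\log(c_2/c_1)}.$$
An explicit design with two amplifiers at the tip and one near the clamp attains this asymptotic value. For the material constants of the earlier paper, it raises the guaranteed rate from about $102\ {\rm s}^{-1}$ to more than $2.5\times10^6\ {\rm s}^{-1}$. These are long-time rates for exactly tuned designs, with no uniform bound on the prefactor.

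## I. Introduction

Piezoelectric materials allow a vibration to be damped either mechanically or electrically. When magnetic effects are retained, the charge on the electrodes has its own wave dynamics [2]. A feedback design must then damp an acoustic wave and a much faster electromagnetic wave together.

Consider a beam clamped at $x=0$ and free at $x=L$, with longitudinal displacement $v$ and accumulated charge $p$. Place $n$ amplifiers with constant gains $\xi_j\ge0$ at points $0<x_1\le\dots\le x_n\le L$. A *mechanical* amplifier feeds back the velocity $v_t(x_j,t)$, and an *electrical* amplifier feeds back the current $p_t(x_j,t)$:
$$
\begin{aligned}
\rho v_{tt}-\alpha v_{xx}+\gamma\beta p_{xx}+\sum_{j\ \rm mech}\xi_jv_t(x_j,t)\,\delta_{x_j}&=0,\\
\mu p_{tt}-\beta p_{xx}+\gamma\beta v_{xx}+\sum_{j\ \rm elec}\xi_jp_t(x_j,t)\,\delta_{x_j}&=0.
\end{aligned}\tag{1}
$$
Here $\rho,\mu,\beta,\gamma$ and $\alpha_1:=\alpha-\gamma^2\beta$ are positive. We impose $v=p=0$ at $x=0$. The fluxes $\alpha v_x-\gamma\beta p_x$ and $\beta p_x-\gamma\beta v_x$ vanish at $L+$, so an amplifier at $L$ is a boundary feedback. The energy
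$$E(t)=\frac12\int_0^L\big(\rho|v_t|^2+\mu|p_t|^2+\alpha_1|v_x|^2+\beta|\gamma v_x-p_x|^2\big)dx$$
is nonincreasing. The *decay rate* $\sigma$ of a design is the supremum of the numbers $\sigma'$ for which some $M$ gives $E(t)\le Me^{-\sigma't}E(0)$ for all finite-energy solutions. Let $\sigma_n$ be the supremum of $\sigma$ over the types, positions and gains of $n$ amplifiers.

Exponential stability is known for two tip amplifiers [3] and for distributed damping [4]. Our starting point is the following quantitative result.

**Theorem 1** ([1]). *For one mechanical and one electrical amplifier at the tip, with gains in explicit intervals, $E(t)\le3E(0)e^{-t/(4\eta L)}$, where*
$$\eta=\max\big(\sqrt{\rho/\alpha_1},\sqrt{\mu/\beta}\big)+\gamma\sqrt{\mu/\alpha_1}.$$

Designs with more than two amplifiers, and the placement of actuators, are among the future directions mentioned in [1]. The objective of this paper is to determine what these two freedoms can achieve for (1) when $\mu$ is small.

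Let $c_1^2<c_2^2$ be the eigenvalues of
$$\begin{bmatrix}\alpha/\rho&-\gamma\beta/\sqrt{\rho\mu}\\-\gamma\beta/\sqrt{\rho\mu}&\beta/\mu\end{bmatrix},\tag{2}$$
and put $c=c_2/c_1$. All limits are taken as $\mu\to0$ with $\rho,\alpha,\beta,\gamma,L$ and $n$ fixed. Thus $c_1\to\sqrt{\alpha_1/\rho}$ and $c_2\sim\sqrt{\beta/\mu}$. The rate in Theorem 1 is asymptotic to $c_1/(4L)$, whereas we prove
$$\sigma_2=O(\log c),\qquad \sigma_n\sim\frac1{2L}\sqrt{\pi c_1c_2\log c}\quad(n\ge3).$$

The closest work on placement concerns a single string. Ammari, Henrot and Tucsnak [5] showed that the midpoint is the best interior position for one damper on a clamped–free string. Cox and Henrot [6] analyzed the periodic spectrum of a damper placed at a unit fraction of the length, and several dampers are optimized numerically in [7]. The tuning of a damper near a support is classical in cable dynamics [8], and our third amplifier applies that tuning to the fast wave. With distributed damping, a single string can decay arbitrarily fast [9].

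The obstruction for (1) comes from the coupling, because an amplifier meant for the fast wave also reflects the slow wave. The main task is to show that no fixed number of further amplifiers can cancel this effect.

## II. Exponential Stability Result

Let $(1,\kappa)$ be the eigenvector of (2) for $c_1^2$. Then
$$\kappa=\frac{\gamma\beta}{\sqrt{\rho\mu}\,(\beta/\mu-c_1^2)}>0,\qquad c\kappa\to\gamma\sqrt{\beta/\alpha_1}.$$
Measure length in units of $L$ and time in units of $L/c_1$. Setting $\sqrt\rho\,v=U_1-\kappa U_2$ and $\sqrt\mu\,p=\kappa U_1+U_2$ turns (1) into
$$U_{tt}-S^2U_{xx}+\sum_jK_jU_t(x_j)\delta_{x_j}=0,\qquad S={\rm diag}(1,c),\quad K_j=k_jb_jb_j^T,$$
where
$$
\begin{aligned}
b_j&=(1,-\kappa)^T,& k_j&=\xi_j/\big((1+\kappa^2)\rho c_1\big)&&\text{(mechanical)},\\
b_j&=(\kappa,1)^T,& k_j&=\xi_j/\big((1+\kappa^2)\mu c_1\big)&&\text{(electrical)}.
\end{aligned}
$$
Write $m_j=(K_j)_{11}$. A *node* is a point of $(0,1]$ carrying a nonzero gain. Its matrix $K$ is the sum of the $K_j$ located there, and $K_{11}>0$. Since $K_{12}$ is $\kappa$ times the difference of the total electrical and mechanical gains $k_j$,
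$$K_{12}=0\ \Longrightarrow\ K\text{ is a multiple of }I\text{ and both types are present.}\tag{3}$$

For solutions proportional to $e^{\lambda t}$, the vectors $V=U_t$ and $\Sigma=S^2U_x$ satisfy
$$V'=\lambda S^{-2}\Sigma,\qquad\Sigma'=\lambda V,\qquad\Sigma\text{ jumps by }K_jV\text{ at }x_j.\tag{4}$$
If $V(0)=0$, then
$${\rm Re}(\bar V\cdot\Sigma)(x+)={\rm Re}\,\lambda\int_0^x\big(|V|^2+|S^{-1}\Sigma|^2\big)+\sum_{x_j\le x}k_j|b_j\cdot V(x_j)|^2.\tag{5}$$
Take the $2\times2$ matrix solution with $V(0)=0$ and $\Sigma(0)=I$, and define
$$\Delta(\lambda)=\det\Sigma(1+),\qquad F(\lambda)=e^{-(1+1/c)\lambda}\Delta(\lambda).$$
The zeros of $\Delta$ are the closed-loop eigenvalues. They lie in ${\rm Re}\,\lambda\le0$, and $F(0)=1$.

Let $\mathcal X_J$ be the set of sums of at most $J$ exponentials with complex coefficients and exponents. The $2\times2$ minors of the propagator of (4) across a free interval of length $d$ are combinations of $1$ and $e^{\pm\lambda d\pm\lambda d/c}$. By the Cauchy–Binet formula, every $2\times2$ minor of $(V;\Sigma)(1+)$ belongs to $\mathcal X_J$ with $J=5^{n+1}$. In particular, $F=\sum_{i=1}^JA_ie^{-\lambda\tau_i}$ with $\tau_i\ge0$.

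The amplitudes $S^{1/2}V\pm S^{-1/2}\Sigma$ travel left and right, respectively. With $\hat K=S^{-1/2}KS^{-1/2}$, they obey these rules:

- The clamp reflects with matrix $-I$.
- The tip reflects with matrix $(I+\hat K)^{-1}(I-\hat K)$.
- An interior node transmits with $(I+\hat K/2)^{-1}$ and reflects with $(I+\hat K/2)^{-1}-I$. The $(1,1)$ entry of this reflection lies in $(-1,0)$.

Following the left-going amplitude from $0$ to $1$ as $\lambda\to+\infty$ gives
$$F(+\infty)=\tfrac14\det(I+\hat K_{\rm tip})\prod_{\rm interior\ nodes}\det(I+\hat K/2)>0.\tag{6}$$

Two lemmas are needed. The first uses Zalcman's rescaling method [10].

**Lemma 1.** *(a) A locally uniform limit, on a domain, of functions in $\mathcal X_J$ extends to an entire function of exponential type.*

*(b) If $f\in\mathcal X_J$ has no zero in $|\lambda-\lambda_0|<r$, then $|(f'/f)'(\lambda_0)|\le C_Jr^{-2}$.*

*Proof.* (a) Each function solves a linear constant-coefficient differential equation of order at most $J$. Normalize its coefficient vector to have length one. Along a subsequence, the limit solves a nontrivial equation of the same kind.

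(b) Otherwise, after rescaling, there are $f\in\mathcal X_J$ without zeros in the closed unit disc for which $u=(f'/f)'$ satisfies $|u(0)|\to\infty$. Let $(1-|\lambda|)^2|u(\lambda)|$ attain its maximum $B$ at $\lambda_*$, and choose $h$ with $h^2u(\lambda_*)=1$. The functions
$$g(\zeta)=\frac{f(\lambda_*+h\zeta)}{f(\lambda_*)}\,e^{-h\zeta f'(\lambda_*)/f(\lambda_*)}$$
belong to $\mathcal X_J$. They satisfy $(\log g)''(0)=1$ and $|(\log g)''|\le(1-|\zeta|/\sqrt B)^{-2}$ for $|\zeta|<\sqrt B$. Since $B\to\infty$, the theorems of Montel and Liouville give $g\to e^{\zeta^2/2}$. This contradicts (a). ∎

**Lemma 2.** *If $\Delta$ has no zero in ${\rm Re}\,\lambda>-s$, then in that half-plane*
$$|F'/F|\le C/({\rm Re}\,\lambda+s),\tag{7}$$
*where $C$ depends only on $n$. If $s_*$ is the supremum of such $s$, then $\sigma=2c_1s_*/L$.*

*Proof.* By (6), $F'/F\to0$ as ${\rm Re}\,\lambda\to+\infty$. Integrating Lemma 1(b) along a horizontal ray gives (7).

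Eigenfunctions give $\sigma\le2c_1s_*/L$. The converse is the standard argument for difference equations [11, Ch. 9]. The vector $u$ of amplitudes leaving the nodes and ends, extended by zero to $t<0$, satisfies
$$u(t)=\sum_i G_iu(t-t_i)+g(t),\qquad 0<t_i\le1,$$
where $g$ is supported in $[0,1]$ and $\|g\|_{L^2}^2$ is bounded by a multiple of $E(0)$. The exponential sum $\det(I-\sum G_ie^{-\lambda t_i})$ vanishes only at zeros of $\Delta$, and it tends to $1$ uniformly as ${\rm Re}\,\lambda\to+\infty$. It therefore obeys an estimate of the form (7), and is bounded away from zero on ${\rm Re}\,\lambda\ge-s'$ for each $s'<s_*$.

The Paley–Wiener theorem bounds $\|e^{s't}u\|_{L^2}^2$ by a multiple of $E(0)$. For $t\ge1$, $E(t)$ is bounded by a multiple of $\int_{t-1}^t|u|^2$. ∎

The design result is as follows. It is stated in physical units.

**Theorem 2.** *Let $N\ge100$ be an integer with*
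$$\epsilon:=\frac{Nc\kappa^2}{\pi}\Big(1+e^{\pi c/(2N^2)}\Big)\le\frac1{100}.$$
*At the tip, place a mechanical amplifier with gain $\rho c_1$ and an electrical amplifier with gain $\mu c_1$. At $L/N$, place an electrical amplifier with gain $2N(1+\kappa^2)\mu c_2/\pi$. Then*
$$\sigma\ge\frac{\pi c_2}{2NL}\Big(1-3\epsilon-\frac8N\Big).$$

*Proof.* The tip matrix is $I$, and the third amplifier has $k=Hc$ with $H=2N/\pi$. Put $\lambda=c\zeta$, $\tanh\phi=1/c$ and $u=(1-1/N)\zeta+\phi$. Without the third amplifier, (4) is diagonal. The determinant formula for a rank-one update gives
$$e^{-\lambda}\Delta\cosh\phi=\Big[1+\frac{Nc\kappa^2}\pi\big(1-e^{-2\lambda/N}\big)\Big]\cosh(\zeta+\phi)+H\sinh\frac\zeta N\cosh u.$$
By Lemma 2, it suffices to consider a zero $\zeta=-r+i\omega$ with $0\le r\le\pi/(4N)$. It satisfies
$$\cosh(u+\zeta/N)+h\sinh(\zeta/N)\cosh u=0,\qquad|h/H-1|\le1.02\epsilon.$$
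With the number $h$ frozen, this equation is invariant under $\zeta\mapsto\zeta+i\pi N$. We may thus assume $|\omega|\le\pi N/2$.

If one of $\sinh(\zeta/N)$ and $\cosh u$ vanishes, the equation forces the other to vanish. This is impossible because $\phi>0$. Hence
$$\tanh u=-W,\qquad W=h+\coth(\zeta/N).$$
If $|\omega|<1$, then $|\coth(\zeta/N)|>0.99N$, $|h|<0.65N$ and $|\tanh u|<2$, a contradiction. So $|\omega|\ge1$, and
$$|{\rm Re}\coth(\zeta/N)|\le\frac{\sinh(2r/N)}{2\sin^2(1/N)}\le1,\qquad|{\rm Im}\coth(\zeta/N)|\le\frac N{|\omega|}.$$
In particular, ${\rm Re}\,W\ge0.6N$. Since $u\in i\pi(\mathbb Z+\frac12)-{\rm artanh}(1/W)$, we obtain $|\omega|\ge\pi/2-2/N$. Consequently
$$W=H(1+iy+\theta),\qquad -1\le y\le1,\qquad|\theta|\le\theta_0:=1.02\epsilon+3/N.$$
Finally, $\tanh(-2{\rm Re}\,u)=2{\rm Re}\,W/(1+|W|^2)$, so
$$r\ge-{\rm Re}\,u\ge\frac{H(1-\theta_0)}{1+H^2(\sqrt2+\theta_0)^2}\ge\frac{1-2.5\theta_0}{2H}\ge\frac\pi{4N}\Big(1-3\epsilon-\frac8N\Big).$$
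Lemma 2 completes the proof. ∎

## III. Optimization of the Number and Placement of Amplifiers

Throughout this section, consider a sequence of $n$-amplifier designs with $\mu\to0$ and numbers $s$ such that
$$\Delta\ne0\ \text{ in }{\rm Re}\,\lambda>-s,\qquad\log c=o(s),\qquad s=O(\sqrt{c\log c}).\tag{8}$$
We pass to subsequences freely. In particular, the types are fixed and $x_j\to y_j\in[0,1]$. Constants $C$ do not depend on $\mu$. A quantity is *negligible* if it is $O(e^{-as})$ for some $a>0$.

We show that the slow wave forces every large gain to lie near the clamp, while the fast wave needs a large gain at some distance from it.

First, if a design has no eigenvalue in $(-r,0]$, then
$$r\sum_jk_j|b_j\cdot U(x_j)|^2\le\int_0^1\big(|SU'|^2+r^2|U|^2\big)\tag{9}$$
for all $U\in H^1$ with $U(0)=0$. Indeed, the right side minus the left is a quadratic form whose lowest eigenvalue is continuous in $r$ and positive at $r=0$. It can vanish only when $\Delta(-r)=0$.

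Apply (9) with $r=s$ and $U=(w,0)$, where $w=\sinh(sx)/\sinh(sx_j)$ to the left of $x_j$ and $w=e^{-s(x-x_j)}$ to the right. This gives
$$m_j\le2+\frac1{sx_j},\qquad k_jx_j\le Cc^2.\tag{10}$$

Next, set $x_0=y_0=0$, $x_{n+1}=y_{n+1}=1$ and $d_j=x_{j+1}-x_j$. In each slow propagator, replace the argument $\lambda d_j$ by $\lambda d_j+\nu(y_{j+1}-y_j)$, where $\nu$ is an auxiliary complex variable. The resulting determinant $\Delta(\lambda,\nu)$ satisfies
$$F(\lambda,\nu):=e^{-(1+1/c)\lambda-\nu}\Delta(\lambda,\nu)=\sum_{i=1}^JA_ie^{-\lambda\tau_i-\nu T_i}=:\sum_Te^{-\nu T}F_T(\lambda).$$
The numbers $T_i\ge0$ depend only on the $y_j$, and $\tau_i\to T_i$ along the sequence. The $A_i$ and $\tau_i$ are real polynomials in $c,1/c,\kappa,d_j,k_j$.

Keeping the $y_j$ and the types fixed, call a parameter choice *exact* if $F_T\equiv0$ for all $T>0$. Equivalently, $\Delta(\lambda,\nu)=e^\nu\Delta(\lambda)$.

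**Lemma 3.** *Consider an exact choice with $c>1$, $\kappa>0$, $d_j,k_j\ge0$ and $\sum d_j=1$. Assume $d_j>0$ whenever $y_{j+1}>y_j$. Discard amplifiers with $k_j=0$ or $x_j=0$, which have no effect. Then one of the following holds.*

*(i) All amplifiers with $y_j>0$ are at $x=1$, with total matrix $I$.*

*(ii) All amplifiers are at $x=1/2$, with total matrix $2I$.*

*Proof.* At $\lambda=0$ the fast velocity vanishes identically. So $\Delta(0,\nu)=e^\nu$ is the characteristic function of a scalar string with gains $m_j>0$ at the points $y_j$:
$$e^\nu=\cosh\nu+\sum_jm_j\sinh(\nu y_j)\cosh(\nu(1-y_j))+\nu^2\sum_{i<j}m_im_jy_i(y_j-y_i)+O(\nu^3).$$
The coefficient of $\nu^2$ shows that all positive $y_j$ have a common value $y$. If $m$ is the sum of their $m_j$, the identity becomes exactly
$$m\big[\sinh\nu+\sinh((2y-1)\nu)\big]=2\sinh\nu.$$
Thus $y=1$ or $y=1/2$.

Let $x^-$ be the last node with $y_j=0$, or the clamp if there is none. Let $x^+$ be the next node. Propagation across the gap $d=x^+-x^->0$ is given by
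$$D={\rm diag}(g,f),\qquad g=e^{-\lambda d-\nu y},\quad f=e^{-\lambda d/c}.$$
For large real $\lambda$, let $R^-(\lambda)$ be the reflection matrix of $[0,x^-]$. As $\lambda\to+\infty$, all propagation factors inside this part tend to zero, so $R^-$ tends to the reflection matrix of the point $x^-$ alone. Hence $R^-_{11}\to r_0\in[-1,0)$, and $r_0=-1$ only if $x^-=0$.

*Case $y=1$.* Let $R^+(\lambda)$ be the reflection matrix of $[x^+,1]$. A zero of $\det(I-R^-DR^+D)$ produces a nontrivial solution satisfying both end conditions. But $\Delta(\lambda,\nu)\ne0$ for $\lambda>0$ and all $\nu$. So this determinant is a polynomial in $g$ without nonzero roots. Its constant term tends to $1$, so it is constant for large $\lambda$. The coefficient of $g^2$ gives
$$R^-_{11}R^+_{11}=f^2\det R^-\det R^+.\tag{11}$$
Therefore $R^+_{11}\to0$, which is impossible if $x^+$ is an interior node. Thus $x^+=1$, the matrix $R^+$ is constant and symmetric, and $R^+_{11}=0$.

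The meromorphic function $\det R^-$ equals $1$ at $\lambda=0$. Hence (11) gives $\det R^+=0$, and so $R^+_{12}=0$. By the tip rule, $K_{11}=1$ and $K_{12}=0$. Now (3) gives $K=I$.

*Case $y=1/2$.* Let $\mathcal S(\lambda)$ be the $4\times4$ scattering matrix of the group of nodes with $y_j=1/2$. Let $d'>0$ be its distance from the free tip, and put $D'={\rm diag}(g',e^{-\lambda d'/c})$ with $g'=e^{-\lambda d'-\nu/2}$. As before,
$$\det\big(I-{\rm diag}(DR^-D,D'^2)\,\mathcal S\big)$$
is independent of $\nu$ for large $\lambda$. It is a combination of the monomials $g^ig'^{2j}$ with $i\le2$ and $j\le1$. Its coefficients converge, as $\lambda\to+\infty$, to those of
$$1-r_0r_lg^2-r_rg'^2+r_0(r_lr_r-\vartheta^2)g^2g'^2.$$
Here $r_l,r_r\in(-1,0)$ are the $(1,1)$ reflection entries of the outer nodes of the group. The limiting transmission entry $\vartheta$ is zero unless the group is a single node.

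The coefficient of $e^{-2\nu}$ vanishes, so $\vartheta\ne0$. The group is therefore a single node, and $r_l=r_r$. The coefficient of $e^{-\nu}$ gives
$$(r_0+o(1))e^{-2\lambda d}+(1+o(1))e^{-2\lambda d'}=0.$$
Thus $d=d'$ and $r_0=-1$, so the only node is at $1/2$. By the double-angle formula, a single midpoint node $K$ has the same $\Delta(\lambda,\nu)$ as a single tip node $K/2$. The first case gives $K=2I$. ∎

To apply this rigidity, we use Hörmander's form of the Łojasiewicz inequality [12]. *For every real polynomial $Q$ on $\mathbb R^m$ with real zero set $Z_Q$, there is $M$ such that*
$$\min\big(1,{\rm dist}(X,Z_Q)\big)^M\le M(1+|X|)^M|Q(X)|\qquad(X\in\mathbb R^m).\tag{12}$$
The distance to the empty set is taken to be infinite.

**Lemma 4.** *Assume (8) and fix $0<\delta<1$. Along a subsequence, at least two amplifiers have $k_j\le3$, and*
$$k_j\le3+Cc^2e^{-2(1-\delta)sx_j}\quad\text{whenever }x_j\ge1/s.\tag{13}$$

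*Proof.* By (7) and $F(0)=1$, for each fixed $\theta<1$,
$$C_\theta^{-1}\le|F(\lambda)|\le C_\theta\qquad(|\lambda|\le\theta s).\tag{14}$$

*Step 1: $F_T^{(l)}(0)$ is negligible for $T>0$ and $0\le l<J$.* Cauchy's estimate gives
$$\Big|\sum_iA_i\tau_i^m\Big|\le Cm!\,(2/s)^m\qquad(m\ge0).$$
Fix disjoint closed discs centered at the distinct $T_i$, with $0$ outside the disc about $T$. Let $h(\tau)=\tau^{l-m}$ on that disc and $h=0$ on the others. With $\Omega(\tau)=\prod_i(\tau-\tau_i)$, Hermite's formula
$$\Pi(\tau)=\frac1{2\pi i}\oint h(z)\frac{\Omega(z)-\Omega(\tau)}{\Omega(z)(z-\tau)}\,dz,$$
integrated over the boundary circles, defines a polynomial of degree less than $J$ with $\Pi(\tau_i)=h(\tau_i)$. Its coefficients are bounded by $C^{m+1}$, because $\tau_i\to T_i$. Hence, for $m\ge1$,
$$|F_T^{(l)}(0)|=\Big|\sum_iA_i\tau_i^m\Pi(\tau_i)\Big|\le C'(C'm/s)^m.$$
Take $m=\lfloor s/(eC')\rfloor$.

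*Step 2: removal of amplifiers extremely near the clamp.* We may assume that each $x_j$ is either negligible or at least $e^{-o(s)}$. Let $x_*$ be the largest negligible position, or $0$ if there is none. Set the gains in $[0,x_*]$ to zero, and mark the reduced design by $\circ$. By (8) and (10), all its parameters are at most $e^{o(s)}$.

For $|\lambda|\le s$ and $x\le x_*$, the original matrix solution satisfies $|V(x)|\le sx\max_{[0,x]}|\Sigma|$. By (10), each amplifier there multiplies this maximum by at most $1+Csc^2$. Each free interval multiplies it by at most $2$. Thus $|\Sigma(x_*+)|\le c^C$ and $|V(x_*)|\le c^Cx_*$.

Put $P(\lambda)=\det\Sigma(x_*+)$, so that $P(0)=1$ and $|P|\le c^C$. Propagating to the tip yields
$$F(\lambda,\nu)=P(\lambda)F^\circ(\lambda,\nu)+O\big(x_*e^{o(s)+4|\lambda|}\big),\qquad|\lambda|\le s,\ |\nu|\le1.\tag{15}$$
The functions $e^{-\nu T}$ form a fixed linearly independent family, so $F_T-PF_T^\circ$ is negligible on $|\lambda|\le1$. The first $J$ Taylor coefficients of $1/P$ are at most $c^C$. The conclusion of Step 1 therefore holds for $F_T^\circ$ as well.

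*Step 3: a nearby exact choice.* In the real variables $c,c',\kappa,\sqrt{d_j},\sqrt{k_j}$, with $c'$ replacing $1/c$, consider the polynomial
$$Q=(cc'-1)^2+\Big(\sum_j d_j-1\Big)^2+\sum_{T>0}\sum_{l<J}F_T^{(l)}(0)^2.$$
Its coefficients do not depend on $\mu$. At the reduced design, $Q$ is negligible and the variables are at most $e^{o(s)}$. By (12), a zero of $Q$ lies at negligible distance. Mark it by a tilde.

An element of $\mathcal X_J$ with a zero of order $J$ vanishes identically, so the tilde choice is exact. Negligible changes preserve $c>1$, $\kappa\asymp1/c$, and the positivity of gaps with positive limits. Thus Lemma 3 applies.

*Step 4: real eigenvalues of the exact choice.* The function $\tilde F=\tilde F_0$ has coefficients at most $e^{o(s)}$ and exponents tending to zero. By (14),
$$|P\tilde F-F|\le e^{o(s)}\qquad\text{on }|\lambda|\le(1-\delta/2)s.$$
By (15) and Step 3, this difference is negligible on $|\lambda|\le as$ for a small fixed $a>0$. The three-circles theorem makes it negligible on $|\lambda|\le r:=(1-\delta)s$. By (14), $\tilde F$ has no zero there. Hence (9) holds for the tilde choice with this $r$.

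In alternative (i) of Lemma 3, take $U=(\sinh rx,0)$ in (9). Then
$$\sum_{y_j=0}\tilde m_j\sinh^2(r\tilde x_j)\le\sinh r\cosh r-\sinh^2r\le\tfrac12.$$
Since $\tilde m_j\ge\tilde\kappa^2\tilde k_j$, this proves (13) when $y_j=0$. In all remaining cases with $x_j\ge1/s$, Lemma 3 gives $\tilde k_j\le2$, and so $k_j\le3$. By (3), the tip or midpoint node contains at least two such amplifiers. ∎

The last lemma gives the opposing constraint, which comes from the lowest mode of the fast wave.

**Lemma 5.** *Assume (8), and let $0\le\ell=O(s/c)$. Suppose that $k_jx_j^2=o(s)$ for each electrical amplifier with $x_j>\ell$. Suppose also that either $\ell=0$ or $c=o(s^2)$. Then*
$$\liminf\frac{\pi c\ell}{4s}\ge1.$$

*Proof.* Pass to a subsequence realizing the lower limit. Put $\lambda=i\pi c/2+s\zeta$. The asymptotics in Steps 1 and 2 are locally uniform in ${\rm Re}\,\zeta>0$. Let $\mathcal I$ be the set of electrical amplifiers in $(0,\ell]$.

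*Step 1: a scalar comparison problem.* Let $(z_0,\psi)$ be a nontrivial solution of
$$z_0'=\lambda c^{-2}\psi,\qquad\psi'=\lambda z_0,\qquad z_0(0)=0,$$
where $\psi$ jumps by $k_jz_0$ at $x_j$ for $j\in\mathcal I$. Put $\chi(\lambda)=z_0(\ell)/z_0'(\ell+)$, which is zero if $\ell=0$. If $\ell>0$, integration by parts gives
$$\bar z_0z_0'(\ell+)=\int_0^\ell|z_0'|^2+\frac{\lambda^2}{c^2}\int_0^\ell|z_0|^2+\frac\lambda{c^2}\sum_{\mathcal I}k_j|z_0(x_j)|^2.$$
On the disc $|\lambda-i\pi c/2|\le c$, the second term is $O(\ell^2)$ times the first. The first is at least $|z_0(\ell)|^2/\ell$. Multiplying by $e^{-i\pi/4}$ and taking real parts shows that $\chi$ is analytic there, with $|\chi|\le2\ell$.

At the center, the real part of the same identity gives ${\rm Re}(1/\chi)\ge(1-o(1))/\ell$. Thus $\chi_0=\chi(i\pi c/2)$ satisfies
$$|{\rm Im}\,\chi_0|\le(1+o(1))\ell/2.$$
Cauchy's estimate gives $\chi=\chi_0+O(\ell s/c)$ for bounded $\zeta$. Solving on $[\ell,1]$, we obtain
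$$Z_0:=\frac{\psi(1)}{z_0(1)}=c\coth\Big(\frac{\lambda(1-\ell)}c+{\rm artanh}\frac{\lambda\chi}c\Big)=s\big(\zeta+q+o(1)\big),$$
where, along a subsequence,
$$q=\lim\frac{i\pi c(\chi_0-\ell)}{2s},\qquad{\rm Re}\,q\le\lim\frac{\pi c\ell}{4s}.\tag{16}$$

Normalize $z_0(1)=1$. The scalar version of (5) gives ${\rm Re}(\bar z_0\psi)\ge0$. Hence $|\psi+cz_0|$ dominates $|\psi|$ and does not decrease across an amplifier. On free intervals it grows like $|e^{\lambda x/c}|$. Its final value is $|Z_0+c|\le Cc$. Therefore $|\psi|\le Cc$, and
$$|z_0(x)|\le Cx,\qquad k_j|z_0(x_j)|\le Cc\quad(j\in\mathcal I).\tag{17}$$

*Step 2: the coupled problem.* Let $\Delta^D$ be the minor of the matrix solution formed by the rows $\Sigma_1(1+)$ and $V_2(1)$. By (5), it is nonzero for ${\rm Re}\,\lambda>0$. Let $V=(w,z)$ solve (4) with $V(0)=0$, $\Sigma_1(1+)=0$ and $z(1)=1$. Then
$$Z:=\Sigma_2(1+)=\frac\Delta{\Delta^D},\qquad\Lambda:=\sum_jk_j|b_j\cdot V(x_j)|^2\le|Z|.$$
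The force $f_j=K_jV(x_j)$ satisfies $|f_{j,i}|^2\le(K_j)_{ii}\Lambda$. The slow velocity is
$$w(x)=-\sum_jf_{j,1}\frac{\sinh(\lambda\min(x,x_j))\cosh(\lambda(1-\max(x,x_j)))}{\cosh\lambda}.$$
Each kernel is bounded by $C\min(1,cx_j)$. By (10),
$$\max|w|\le C\sqrt{c\Lambda/s}.\tag{18}$$

The Wronskian $z_0\Sigma_2-z\psi$ vanishes at $0$ and is constant between amplifiers. Summing its jumps gives
$$Z-Z_0=\kappa\sum_{j\in\mathcal I}k_jz_0(x_j)w(x_j)+\sum_{j\notin\mathcal I}z_0(x_j)f_{j,2}.$$
The first sum is absent if $\ell=0$. Otherwise (17), (18) and $c\kappa=O(1)$ bound it by $C\sqrt{c\Lambda/s}=o(\sqrt{s\Lambda})$.

Each term of the second sum is at most $C\sqrt{x_j^2(K_j)_{22}\Lambda}$. For a mechanical amplifier, $x_j^2(K_j)_{22}\le3\kappa^2$ by (10). For an electrical amplifier, it is $o(s)$ by hypothesis.

Thus $Z-Z_0=o(\sqrt{s\Lambda})$. Since $\Lambda\le|Z|$ and $Z_0=O(s)$, we get $\Lambda=O(s)$ and
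$$Z/s\to\zeta+q.$$

*Step 3: continuation to the left.* By (7), a subsequence of $F(\lambda)/F(i\pi c/2)$ converges on ${\rm Re}\,\zeta>-1$ to a function $F_*$ without zeros. The functions
$$\frac{sF(\lambda)}{Z(\lambda)F(i\pi c/2)}=\frac{s\,e^{-(1+1/c)\lambda}\Delta^D(\lambda)}{F(i\pi c/2)}$$
belong to $\mathcal X_J$ as functions of $\zeta$. On a disc in the right half-plane avoiding $-q$, they converge to $F_*/(\zeta+q)$.

By Lemma 1(a) and analytic continuation, $F_*$ is $\zeta+q$ times an entire function. Since $F_*$ has no zero in ${\rm Re}\,\zeta>-1$, we must have ${\rm Re}\,q\ge1$. Now apply (16). ∎

**Theorem 3.** *Fix positive $\rho,\alpha_1,\beta,\gamma,L$, and let $\mu\to0$. Then $\sigma_2=O(\log c)$. For every fixed $n\ge3$,*
$$\sigma_n=\frac{1+o(1)}{2L}\sqrt{\pi c_1c_2\log(c_2/c_1)}.$$
*The design of Theorem 2 with $N=\lceil\sqrt{\pi c/\log c}\,\rceil$ attains this asymptotic value.*

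*Proof.* For this $N$, we have $e^{\pi c/(2N^2)}\le\sqrt c$, and hence $\epsilon=O((\log c)^{-1/2})$. Theorem 2 gives the lower bound for $n=3$. Adding zero gains gives it for larger $n$.

For the upper bound, suppose that (8) holds along a sequence with $s=A\sqrt{c\log c}$ for a fixed $A>0$. Fix $0<\delta<1$ and set
$$\ell=\frac{(1+\delta)\log c}{4(1-\delta)s}=O(s/c).$$
For large $c$, the function $x^2e^{-2(1-\delta)sx}$ decreases on $x\ge\ell$. So (13) gives, for $x_j>\ell$,
$$k_jx_j^2\le3+Cc^2\ell^2c^{-(1+\delta)/2}=O\big(c^{(1-\delta)/2}\log c\big)=o(s).$$
Lemma 5 yields $A^2\le\pi(1+\delta)/(16(1-\delta))$. Letting $\delta\to0$ gives $A\le\sqrt\pi/4$. By Lemma 2, this is the required upper bound.

Finally, suppose that $\sigma_2$ is not $O(\log c)$. Then some sequence of two-amplifier designs satisfies (8) with $s=\min(s_*,\sqrt c)$. By Lemma 4, both gains $k_j$ are at most $3$ along a subsequence. Lemma 5 with $\ell=0$ then gives $0\ge1$, a contradiction. ∎

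## IV. Numerical Example

The constants used in [1] are, in SI units,
$$L=1,\quad\rho=6000,\quad\mu=10^{-6},\quad\alpha=10^9,\quad\gamma=10^{-3},\quad\beta=10^{12}.$$
They give $c_1\approx408.04$, $c_2\approx10^9$ and $\kappa\approx1.291\times10^{-8}$. The tip gains of Theorem 2 are approximately $2.448\times10^6$ and $4.080\times10^{-4}$. Both lie in the safe intervals computed in [1]. The table evaluates the proved bounds and involves no discretization.

| Design | Third position | Third gain | $\epsilon$ | Guaranteed rate (s⁻¹) |
|---|---|---|---|---|
| Theorem 1 | none | none | n/a | $\approx102$ |
| Theorem 2, $N=1000$ | $L/1000$ | $\approx6.37\times10^5$ | $<10^{-5}$ | $>1.55\times10^6$ |
| Theorem 2, $N=600$ | $L/600$ | $\approx3.82\times10^5$ | $<0.0035$ | $>2.55\times10^6$ |

These rates do not describe the initial transient. A slow wave packet leaving the tip keeps all its energy until it reaches the third amplifier, about $2.4$ ms later. The prefactor $M$ is therefore necessarily very large, whereas Theorem 1 has $M=3$.

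## V. Conclusions & Future Work

In the small-permeability limit, a third amplifier raises the best decay rate from at most order $\log(1/\mu)$ to order $\mu^{-1/4}\sqrt{\log(1/\mu)}$. No fixed number of further mechanical or electrical amplifiers improves even the leading constant.

The constants in the upper bound depend on $n$. Distributed damping, and designs whose number of amplifiers grows as $\mu\to0$, are therefore not covered. Theorem 2 also assumes exact gains and an exact position. The best rate under prescribed tolerances, or under a prescribed bound on $M$, remains to be determined.
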